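\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large \textbf{A short proof of consistency for the selection of variables by
blinding}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short elementary proof that the variable selection method of Fraiman,
Justel and Svarc is strongly consistent. The original argument applies its
hypothesis on the partitions to the blinded observations, although the hypothesis is
printed only for the observed ones. An example shows that the theorem is false under
the literal reading. We prove it with the hypothesis as the original argument uses
it. The same proof gives the printed statement when the data have full support, or
when the sets in the hypothesis are those suggested by the authors.
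\newline \noindent{\em A.M.S. subject classification:} {\em Primary:} 62H30
\end{abstract}

\section{Introduction}

A clustering method or a classifier attaches a label to every point of $\R^p$, and
often a few coordinates account for nearly all the labels. Fraiman, Justel and Svarc
(2006), FJS from now on, look for these coordinates by ``blinding'' the others. They
replace the discarded variables by their means, or by conditional means, and count
the observations that keep their labels. Their main theorem says that, almost
surely, the subset with the highest count is eventually optimal for the population.
Blinding was later carried over to principal components (Gimenez and Giussani, 2013)
and to functional data (Fraiman, Gimenez and Svarc, 2016). For the multivariate
theorem we know of no proof other than the original one.

The difficulty is that both the rule and the points where it is evaluated depend on
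the sample. FJS remove these two dependences one after the other, for each cluster,
through an intermediate statistic. The second stage splits into two counts of
boundary crossings, and these call for a comparison of the empirical and population
boundaries at all the $n$ blinded observations simultaneously.

In this paper both dependences are removed at once. A ball that misses the boundary
of a cluster lies entirely inside or outside it, so convergence at a single point
fixes the label on a whole ball. Finitely many such balls contain most of the
blinded observations, and inside them neither estimation error changes a label. The
theorem then follows from one inequality and the law of large numbers. We need no
intermediate statistic, no count of crossings and no uniform comparison of
boundaries.

Two steps are kept from FJS: the truncation of the observed data to a bounded set,
and the reduction to convergence of the objective function. The property that we
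prove on balls is continuous convergence, an idea familiar from Rubin's extension of
the continuous mapping theorem (Billingsley, 1968, Theorem 5.5). That theorem is not
used.

The statement itself needs a correction. Blinded observations may fall where there
are no data, and the printed hypotheses do not control the rule there. The same
danger is known for permutation measures of variable importance (Hooker, Mentch and
Zhou, 2021), for which Paillard {\em et al.} (2026) impose a support condition.

Section 2 states the theorem and gives the counterexample to its literal reading.
Section 3 treats conditional means, and Section 4 contains some remarks. The proofs
are in the Appendix. All comments on FJS refer to the arXiv version.

\section{Blinding with the marginal mean}

Let $X, X_1, X_2, \ldots$ be iid random vectors in $\R^p$ with finite mean, and
write $x[i]$ for the $i$--th coordinate of $x$. The population rule is a Borel
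function $f:\R^p\to\{1,\ldots,K\}$, and $f_n:\R^p\to\{1,\ldots,K\}$ is the rule
fitted to the first $n$ observations. Put
$$
G_k=f^{-1}(k), \qquad G_k^{(n)}=f_n^{-1}(k), \qquad D=\bigcup_{k=1}^K\partial G_k .
$$
The set $D$ is closed. We denote by $B(x,\rho)$ the open ball with center $x$ and
radius $\rho$, and by $d(x,A)$ the distance from $x$ to $A$, with
$d(x,\emptyset)=\infty$.

\subsection{Population and empirical criteria}

Fix $1\le d<p$ and let $\mathcal{I}_d$ consist of the subsets of $\{1,\ldots,p\}$
with $d$ elements. For $I\in\mathcal{I}_d$, the blinded vector $Y=Y^I$ is obtained
from $X$ by replacing $X[i]$ with $E(X[i])$ for each $i\notin I$. The same operation
on $X_j$ gives $Y_j$. If we use instead the coordinates of
$\bar X=n^{-1}\sum_{l\le n}X_l$, we get a vector $X_j^*$, which depends on $n$. By
the strong law of large numbers,
\begin{equation}\label{delta}
\Delta_n:=\max_{j\le n}\|X_j^*-Y_j\|\le\|\bar X-E(X)\|\to0\quad\mbox{a.s.}
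\end{equation}
After summing over the clusters, the objective functions of FJS are
$$
h(I)=P\big(f(X)=f(Y)\big),\qquad
h_n(I)=\frac1n\sum_{j=1}^n\one\{f_n(X_j)=f_n(X_j^*)\}.
$$
Let $\mathcal{I}_{d,0}$ be the family of maximizers of $h$ in $\mathcal{I}_d$, and
let $I_n$ be any maximizer of $h_n$.

\subsection{Consistency. Hypotheses and main theorem}

The hypotheses of FJS are the following.

\begin{description}
\item{{\em Assumption 1:}}

a) For each $\epsilon>0$ there is a set $A(\epsilon)$ with
$P(X\in A(\epsilon))>1-\epsilon$ such that, for each $r>0$, almost surely
\begin{equation}\label{agree}
f_n=f \mbox{ on } C(\epsilon,r):=\{x\in A(\epsilon):\|x\|\le r\}
\mbox{ for all large } n.
\end{equation}

b) $d(X,\partial G_k^{(n)})\to d(X,\partial G_k)$ a.s., for each $k$.

\item{{\em Assumption 2:}}
$P(d(Y^I,\partial G_k)<\delta)\to0$ as $\delta\to0$, for each $k$ and each
$I\in\mathcal{I}_d$. Equivalently, $P(Y^I\in D)=0$.
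\end{description}

FJS write (\ref{agree}) as uniform convergence of the indicators of the clusters.
This is the same condition, since an indicator takes only the values 0 and 1. As in
their proof, we read 1b as holding at each observation $X_j$. The reading in which
$X$ is a new observation is covered as well.

The original proof applies Assumption 1 to $Y$ in two places. It makes
$P(Y\notin C(\epsilon,r))$ small, which is 1a for $Y$. It also passes from
$d(X_j^*,\partial G_k^{(n)})<\delta$ to $d(Y_j,\partial G_k)<2\delta$, which appeals
to 1b at the points $Y_j$. Thus case (i) below is Theorem 1 of FJS with its
hypotheses as they are used. Case (iii) is the form of 1a that FJS describe as
typical and draw in their Figure 1.

\begin{theorem}
{\rm\bfseries (Strong Consistency)} Suppose that Assumptions 1 and 2 hold and that,
for each $I\in\mathcal{I}_d$, Assumption 1 reaches the blinded vector in at least
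one of the following ways:
\begin{enumerate}
\item[(i)] it also holds with $Y^I$ in place of $X$, possibly with other sets
$A(\epsilon)$;
\item[(ii)] the support of $X$ contains that of $Y^I$;
\item[(iii)] condition {\rm(\ref{agree})} holds for the sets
$A(\epsilon)=\{x:d(x,D)>\epsilon\}$.
\end{enumerate}
Then, almost surely, $h_n(I)\to h(I)$ for every $I\in\mathcal{I}_d$, and
$I_n\in\mathcal{I}_{d,0}$ for all large $n$.
\end{theorem}

Case (ii) is automatic when $X$ has an everywhere positive density, for instance a
mixture of nonsingular normals. See the Appendix for the proof.

\subsection{A counterexample to the literal statement}

We show that Assumptions 1 and 2 alone do not imply consistency. Take $p=K=2$ and
$d=1$. Let $X$ equal $v=(1,4)$ with probability $\theta=1/\sqrt2$, and $-v$
otherwise. Then $E(X)=(m,4m)$ with $m=\sqrt2-1$. Let $f(x)=1$ if $x[1]>0$ and
$f(x)=2$ otherwise, so that $D$ is the vertical axis. The blinded vectors are
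$$
Y^{\{1\}}=(\pm1,4m),\qquad Y^{\{2\}}=(m,\pm4).
$$
Hence Assumption 2 holds, $h(\{1\})=1$ and $h(\{2\})=\theta$. The only optimal
subset is $\{1\}$.

Let $f_n$ agree with $f$ except at the point $q_n=(1,\bar X[2])$, which receives the
label 2. Then $\partial G_k^{(n)}=D\cup\{q_n\}$. Almost surely $q_n\to q=(1,4m)$,
and $\|q\pm v\|>2$, while $d(\pm v,D)=1$. So Assumption 1 holds with
$A(\epsilon)=\{v,-v\}$.

Let $\theta_n$ be the proportion of observations equal to $v$, and let $n$ be large.
For $I=\{1\}$, blinding sends $v$ to $q_n$ and changes its label, while $-v$ keeps
its label. For $I=\{2\}$, every blinded observation has label 1. Therefore
$$
h_n(\{1\})=1-\theta_n<\theta_n=h_n(\{2\}),
$$
and almost surely $I_n=\{2\}$ for all large $n$.

Neither half of (i) would be enough. In this example $q_n\neq q$, because $m$ is
irrational, so a.s.\ $f_n\to f$ at every point. The blinded vectors take two values
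each, so they satisfy 1a, and only 1b fails for them. For the other half, modify $f$
by giving the label 2 to the circle with center $q$ and radius $1/2$. Let $f_n$
differ from this $f$ by giving the label 2 also to the interior of that circle. The
boundaries now coincide, so 1b holds at every point. Assumptions 1a and 2 still
hold, and the values of $h$ and (for large $n$) of $h_n$ are the same as before.

\section{Blinding with the conditional mean}

The second method of FJS replaces $X[i]$, for $i\notin I$, by
$g_i(X[I])=E(X[i]\mid X[I])$, where $X[I]$ is the vector of retained coordinates.
Call the result $Z^I$. Now $X_j^*$ is formed from $X_j$ with estimates $g_{i,n}$ of
the functions $g_i$, and $h$, $h_n$, $\mathcal{I}_{d,0}$ and $I_n$ are defined from
these vectors as above. For each $I\in\mathcal{I}_d$, FJS require:

\begin{description}
\item{{\em Assumption 3:}} Assumption 2 holds with $Z^I$ in place of $Y^I$.
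\item{{\em Assumption 4:}} $\sup_x|g_{i,n}(x)-g_i(x)|\to0$ a.s., for each
$i\notin I$.
\end{description}

\begin{theorem}
{\rm\bfseries (Strong Consistency)} Suppose that Assumptions 1, 3 and 4 hold and
that, for each $I\in\mathcal{I}_d$, one of (i)--(iii) holds with $Z^I$ in place of
$Y^I$. Then, almost surely, $I_n\in\mathcal{I}_{d,0}$ for all large $n$.
\end{theorem}

\section{Final Remarks}

The proof uses only two facts about the blinding: $Y_j$ is a fixed Borel function of
$X_j$, and $\Delta_n\to0$ a.s. It therefore covers the variants mentioned by FJS in
which the mean is replaced by a median or another location parameter with a strongly
consistent estimate. Ties among optimal subsets need no separate treatment. In case
(iii) Assumption 1b is never used, so it can be dropped there.

\section*{Appendix}

\noindent{\em Proof of Theorem 1}

Fix $I\in\mathcal{I}_d$ and let $S$ be the support of $Y=Y^I$. We first show that,
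almost surely, for every $y\in S\setminus D$ there is $\rho=\rho_y>0$ such that
\begin{equation}\label{ball}
f_n=f=f(y) \mbox{ on } B(y,2\rho) \mbox{ for all large } n.
\end{equation}
Take a rational $\rho>0$ with $4\rho<d(y,D)$. Since balls are connected, a ball that
meets a set and misses its boundary is contained in that set. In particular $f$ is
constant on $B(y,2\rho)$. In case (iii) this ball lies in $C(\rho,r)$ for some
integer $r$, and (\ref{ball}) follows from (\ref{agree}).

In case (i) consider the points $Y_j$, and in case (ii) the points $X_j$. Almost
surely their closure contains $S$, since they visit every rational ball of positive
probability. By Assumption 1, almost surely each of these points $x$ also satisfies
$f_n(x)\to f(x)$ and $d(x,\partial G_k^{(n)})\to d(x,\partial G_k)$ for all
$k$.\footnote{For the first limit, note that $\bigcup_{l,r\in\mathbb{N}}C(1/l,r)$
has probability one. If 1b is read for a new observation, use here an iid sequence
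of new observations instead of the sample.} Choose one with $\|x-y\|<\rho$ and put
$k=f(x)$, so that $d(x,\partial G_k)>3\rho$. For large $n$ the ball $B(x,3\rho)$
meets $G_k$ and $G_k^{(n)}$ at $x$ and misses both boundaries, so it lies in both
sets. It contains $B(y,2\rho)$, which proves (\ref{ball}).

Now let $\epsilon>0$. By Assumptions 1a and 2 we can fix $r$ so large that the
nonrandom sets
$$
C=C(\epsilon,r),\qquad L=\{y\in S:\|y\|\le r,\ d(y,D)\ge1/r\}
$$
satisfy $P(X\notin C)<\epsilon$ and $P(Y\notin L)<\epsilon$. The set $L$ is compact,
so finitely many balls $B(y,\rho_y)$, $y\in L$, cover it. By (\ref{delta}),
$\Delta_n$ is eventually smaller than all their radii. From then on, whenever
$Y_j\in L$, the points $Y_j$ and $X_j^*$ lie together in one of the finitely many
balls $B(y,2\rho_y)$. So (\ref{agree}) and (\ref{ball}) show that a.s., for all
large $n$, every $j\le n$ with $X_j\in C$ and $Y_j\in L$ satisfies
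$f_n(X_j)=f(X_j)$ and $f_n(X_j^*)=f(Y_j)$. Hence
$$
\Big|h_n(I)-\frac1n\sum_{j=1}^n\one\{f(X_j)=f(Y_j)\}\Big|
\le\frac1n\sum_{j=1}^n\one\{X_j\notin C\mbox{ or }Y_j\notin L\}.
$$
Both sums have iid terms, and the strong law gives
$\limsup_n|h_n(I)-h(I)|\le2\epsilon$ a.s. Letting $\epsilon\to0$ along a sequence,
we get $h_n(I)\to h(I)$ a.s.

Finally, $\mathcal{I}_d$ is finite and $I_n$ maximizes $h_n$, so
$$
0\le\max_I h(I)-h(I_n)\le2\max_I|h_n(I)-h(I)|\to0\quad\mbox{a.s.}
$$
As $h$ takes finitely many values, $h(I_n)=\max_I h(I)$ for all large $n$.
\hfill$\Box$

\bigskip

\noindent{\em Proof of Theorem 2}

Let $Z_j$ be obtained from $X_j$ as $Z^I$ is from $X$. By Assumption 4,
$$
\max_{j\le n}\|X_j^*-Z_j\|\le\sum_{i\notin I}\sup_x|g_{i,n}(x)-g_i(x)|\to0
\quad\mbox{a.s.}
$$
The preceding proof applies with $Z$ for $Y$, this bound for (\ref{delta}), and
Assumption 3 for Assumption 2. \hfill$\Box$

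\section*{References}

\begin{list}{}{\leftmargin.5cm\itemindent-.5cm}

\item Billingsley, P. (1968), \textit{Convergence of Probability Measures}. Wiley,
New York.

\item Fraiman, R., Gimenez, Y. and Svarc, M. (2016), ``Feature selection for
functional data''. \textit{Journal of Multivariate Analysis}, \textbf{146},
191--208. arXiv:1502.02123.

\item Fraiman, R., Justel, A. and Svarc, M. (2006), ``Selection of variables for
cluster analysis and classification rules''. arXiv:math/0610757. A journal version
appeared in \textit{Journal of the American Statistical Association}, \textbf{103}
(2008), 1294--1303.

\item Gimenez, Y. and Giussani, G. (2013), ``Searching for the core variables in
principal components analysis''. arXiv:1308.6626.

\item Hooker, G., Mentch, L. and Zhou, S. (2021), ``Unrestricted permutation forces
extrapolation: variable importance requires at least one more model, or there is no
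free variable importance''. \textit{Statistics and Computing}, \textbf{31}, 82.
arXiv:1905.03151.

\item Paillard, J., Reyero Lobo, A., Engemann, D.A. and Thirion, B. (2026),
``Aggregate models, not explanations: improving feature importance estimation''.
arXiv:2602.11760.

\end{list}

\end{document}
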